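\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs,xspace}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\alg}{\texttt{TOP}\xspace}
\newcommand{\roalg}{\texttt{RO-TOP}\xspace}
\newcommand{\OPT}{\mathit{OPT}}

\title{Online Allocation with Guaranteed Replenishment and Bounded Marginal Utilities:\\ Tight Ratios and the Price of an Unknown Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how much a guaranteed replenishment rate is worth in adversarial online allocation. We use the model of Yang, Li, Islam and Ren with one resource. The initial budget is $\rho T$, the budget cap is $bT$, at most one unit is allocated per round, and every frame of $T^*$ rounds brings at least $rT^*$ new units, where $\rho+r<1$ and $T^*$ is fixed. Utilities are concave, and their nonzero marginal values lie in $[1,\theta]$.

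We give a closed-form quantity $\Gamma(\rho,r,\theta)$ and a deterministic algorithm with asymptotic competitive ratio $1/\Gamma$ for every cap. This strictly exceeds both known guarantees, $\rho+r$ and $1/(1+\ln\theta)$. We prove that no randomized algorithm does better when $b\ge(1-r)(\rho+r)$. Next, for every cap, we show that the optimal ratio is $\rho+r+\Theta(\theta^{-1/\kappa})$ as $\theta\to\infty$, with an explicit integer $\kappa$. It follows that a smaller cap can raise the optimal ratio. Finally, an algorithm that is not told $r$ can attain half of the optimal ratio for every rate and every cap, and no constant larger than one half is attainable for all parameters.
\end{abstract}

\section{Introduction}

An agent that spends a stored resource must weigh the present request against the requests still to come. When the store is refilled over time, as a battery is by a solar panel, the agent must also decide how far to rely on refills that have not yet arrived. Yang, Li, Islam and Ren~\cite{YLIR} modeled this as online allocation with replenishable budgets under adversarial inputs.

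Normalize the largest per-round allocation to one, and let the initial budget for $T$ rounds be $\rho T$. The algorithm \texttt{OACP} of~\cite{YLIR} has asymptotic competitive ratio $\rho$. If every frame of $T^*$ rounds is promised a replenishment of $E_{\min}=rT^*$, their algorithm \texttt{OACP+} guarantees $\rho+\Delta\rho$, where $\Delta\rho\le r/2$ depends on the budget cap. In a related model without a cap, primal-dual methods reach $\rho+r$~\cite{BCCF,CSM}. Another line of work assumes that marginal utilities vary by a factor of at most $\theta$, and obtains $1/(1+\ln\theta)$ without any promise on supply~\cite{Lin19,Lin22,YWH}. These results leave two questions open.

$\bullet$ \emph{Guaranteed supply together with bounded marginal utilities.} The ratio $\rho+r$ makes no use of $\theta$, and the ratio $1/(1+\ln\theta)$ makes no use of the supply rate. Applications often offer both kinds of information. For example, the utility in the simulation study of~\cite{YLIR} has $\theta=2$. To our knowledge, the best ratio under both assumptions was unknown.

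$\bullet$ \emph{Unknown supply rate.} A feature of \texttt{OACP+} is that it does not need to know $E_{\min}$. It is not clear whether an optimal algorithm can share this feature, or what it must lose otherwise.

\textbf{Contributions.} We address both questions for one resource and concave utilities with nonzero marginal values in $[1,\theta]$. Let $c^*$ be the best asymptotic ratio of a randomized algorithm that knows all parameters.

We first give \alg (Token-based Online Pursuit), which achieves an explicit ratio $1/\Gamma$ for every cap. We then construct inputs showing that $c^*=1/\Gamma$ once the cap reaches an explicit threshold, which is at most $(1-r)(\rho+r)T$ (\textbf{Theorem~\ref{thm:exact}}). For example, with $\rho=0.1$, $r=0.2$, $\theta=10$ and cap $0.25T$, the optimal ratio is $0.482$. The guarantee of \texttt{OACP+} is $0.2$, and the best earlier guarantee in Table~\ref{tab:lit} is $0.303$.

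Next, for every cap, we determine $c^*-(\rho+r)$ up to a factor independent of $\theta$ (\textbf{Theorem~\ref{thm:cap}}). The guarantee of \texttt{OACP+} is nondecreasing in the cap, but the optimal ratio can be strictly larger at a smaller cap.

Last, we give \roalg (Rate-Oblivious \alg), which is not told $r$ and achieves $c^*/2$ for all parameters (\textbf{Theorem~\ref{thm:half}}). The constant $1/2$ cannot be improved (\textbf{Theorem~\ref{thm:halflb}}).

\begin{table}[t]
\centering\small
\begin{tabular}{l|c|c|c|c}
\toprule
\textbf{Algorithm} & \textbf{Replenishment} & \textbf{Cap} & \textbf{Uses $\theta$} & \textbf{Guarantee}\\
\midrule
DMD~\cite{BLM} & none & -- & no & $\rho$\\
CR-Pursuit~\cite{Lin19,Lin22} & none & -- & yes & $1/(1+\ln\theta)$\\
Buffer management~\cite{YWH} & arbitrary & yes & yes & $1/(1+\ln\theta)$\\
\texttt{OACP+}~\cite{YLIR} & unknown rate $r$ & yes & no & at most $\rho+r/2$\\
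Primal-dual~\cite{BCCF,CSM} & unknown rate $r$ & no & no & $\rho+r$\\
\midrule
\alg (this paper) & known rate $r$ & yes & yes & $1/\Gamma$\\
\roalg (this paper) & unknown rate $r$ & yes & yes & $c^*/2$\\
\bottomrule
\end{tabular}
\caption{Guarantees for adversarial inputs, in our normalization. The algorithms that do not use $\theta$ also cover several resources and more general utilities.}
\label{tab:lit}
\end{table}

\section{Problem Formulation}

\textbf{Notations:} We write $z^+=\max\{z,0\}$, and $x(I)=\sum_{t\in I}x_t$ for a sequence $x$ and a set of rounds $I$. The symbol $f'$ denotes the right derivative. Throughout,
\[
q=1-r,\qquad a=\rho+r,\qquad L=\ln\theta .
\]

\subsection{Model}

There are $T$ rounds, and $T$ is known. The initial budget is $B_1=\rho T\ge1$. The cap is $B_{\max}=bT$, with $\rho\le b\le\infty$. In round $t$ the agent sees a utility $f_t$ and a potential replenishment $\hat E_t\ge0$. It then allocates $x_t\in[0,1]$ subject to $x_t\le A_t$, where the available budget is
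\begin{equation}\label{eq:dyn}
A_1=\min\{B_{\max},B_1+\hat E_1\},\qquad
A_{t+1}=\min\{B_{\max},A_t-x_t+\hat E_{t+1}\}.
\end{equation}
The total utility on input $y=(f_t,\hat E_t)_{t\le T}$ is $F(y)=\sum_t f_t(x_t)$, and $\OPT(y)$ is its offline maximum. The following two assumptions hold throughout.

\begin{assumption}[Replenishment rate]\label{as:rate}
The rounds are divided into consecutive frames of length $T^*$. The sum of $\hat E_t$ over each complete frame is at least $rT^*$, where $r\ge0$ and $\rho+r<1$.
\end{assumption}

\begin{assumption}[Bounded marginal utilities]\label{as:util}
For a given $\theta>1$, each $f_t$ is concave and continuous on $[0,1]$, with $f_t(0)=0$ and $f_t'(x)\in\mathcal V:=\{0\}\cup[1,\theta]$ for all $x\in[0,1)$.
\end{assumption}

Assumption~\ref{as:rate} is the promise under which \texttt{OACP+} is analyzed. The replenishment is otherwise arbitrary. The condition $\rho+r<1$ excludes the case in which supply covers every request. Assumption~\ref{as:util} is the bounded-gradient condition of~\cite{Lin22}, with zero marginal utility once the demand of a round is met.

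\subsection{Performance Metrics}

\begin{definition}[Optimal asymptotic ratio]
Fix $\rho,r,b,\theta,T^*$ and let $T\to\infty$. An online algorithm \emph{achieves ratio $c$} if it is always feasible and $\mathbb E[F(y)]\ge c\,\OPT(y)-o(T)$ uniformly over inputs. We write $c^*$, or $c^*(r)$, for the supremum of such $c$ over randomized algorithms that know all parameters.
\end{definition}

Inputs are fixed before the algorithm draws its random bits. Our algorithms are deterministic, and our hard inputs have linear utilities.

\subsection{Application Examples}

\emph{Inference on renewable energy.} The simulation in~\cite{YLIR} uses $f_t(x)=d_t\ln(1+\min\{1,x/d_t\})$ for a demand $d_t$. Its nonzero marginal values lie in $[1/2,1]$, so after rescaling $\theta=2$.

\emph{Admission control.} A token bucket with refill rate $r$, fed by a link of unit speed with packet values in $[1,\theta]$, is another instance. Appendix~\ref{app:ext} extends our guarantees to indivisible requests and to several resources with separable utilities.

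\section{\alg: Token-Based Online Pursuit}

\subsection{Competitive Algorithm Design}

\alg keeps a divisible stock of virtual \emph{tokens}, one per unit of supply. Each token has a \emph{level} in $\mathcal V$, which records what that unit earns in hindsight. A new request raises the lowest levels. The algorithm then spends enough to earn a fraction $c$ of the total increase. This is the pursuit principle of~\cite{EFKT,Lin19}. Algorithm~\ref{alg:top} applies it after spreading the replenishment of each frame evenly over the next frame.

\begin{algorithm}[t]
\caption{Token-Based Online Pursuit (\alg)}\label{alg:top}
\begin{algorithmic}[1]
\REQUIRE Target ratio $c\in(0,1]$; token mass $B_1$ at level $0$; $\lambda=B_1/(B_1+1+2T^*)$
\FOR{$t=1$ to $T$}
\STATE Receive $f_t$ and $\hat E_t$. Set $\tilde E_t=1$ in the first frame. In later frames, set $\tilde E_t$ to the average of $\hat E$ over the previous frame.
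\STATE Add token mass $\tilde E_t$ at level $0$. Discard any mass in excess of $B_{\max}$, highest levels first.
\STATE List the tokens by nondecreasing level, and let $u_t(s)$ be the level at position $s>0$. The occupied positions $s<1$ with $f_t'(s)>u_t(s)$ form an initial interval. Let $z_t$ be its length.
\STATE Set $m_t=\int_0^{z_t}\bigl(1-u_t(s)/f_t'(s)\bigr)\,ds$. Raise the token at each position $s<z_t$ to level $f_t'(s)$.
\STATE Pre-select $\hat x_t=c\,m_t$.
\STATE Allocate $x_t=\lambda\hat x_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\textbf{Key insight.} Raising a token from level $u$ to level $v$ contributes $1-u/v$ to $m_t$. A token that climbs in many small steps can therefore cost nearly $1+\ln\theta$. However, a round raises at most one unit of tokens, and $r$ units of fresh tokens come first in the list. So at most a fraction $q$ of the work in a round goes to tokens that were raised before. Informally, the $j$-th repeated raise carries weight $q^j$. The proof expresses this by a potential $D$ on levels and a price $\tau$ on time, such that
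\begin{equation}\label{eq:key}
1-q\,\frac uv\ \le\ D(v)-qD(u)+\tau\qquad\text{for all } u\in\mathcal V,\ \max\{u,1\}\le v\le\theta .
\end{equation}

\subsection{Performance Analysis}

For an integer $n\ge0$ and a real $\ell\ge0$, define
\begin{equation}\label{eq:GH}
G_n=\sum_{j=0}^n q^j,\qquad
H_n(\ell)=\max\Bigl\{1+\sum_{j=1}^n q^j(1-e^{-\delta_j})\ :\ \delta_j\ge0,\ \sum_{j=1}^n\delta_j\le\ell\Bigr\},
\end{equation}
and abbreviate $H_n=H_n(L)$. Let $k^*$ be the largest integer $k\ge1$ with $q^{-k(k-1)/2}\le\theta$, where $k^*=\infty$ if $r=0$. Then $H_0=1$, and by Lemma~\ref{lem:H},
\begin{equation}\label{eq:closed}
H_n=G_k-k\,q^{(k+1)/2}\,\theta^{-1/k}\qquad\text{for } n\ge1,\ k=\min\{n,k^*\}.
\end{equation}
Since $G_0<1/a<\lim_n G_n$, a unique integer $n\ge0$ and a unique $w\in[0,1)$ satisfy the first equation below. The second defines $\Gamma$:
\begin{equation}\label{eq:Gamma}
\frac1a=(1-w)G_n+wG_{n+1},\qquad \Gamma=(1-w)H_n+wH_{n+1}.
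\end{equation}

\begin{theorem}\label{thm:exact}
Suppose that Assumptions~\ref{as:rate} and~\ref{as:util} hold.

(i) For every cap, \alg with $c=1/\Gamma$ is feasible and satisfies
\[
F(y)\ge\frac{\OPT(y)}{\Gamma}-\frac{5\theta T^*}{\rho}.
\]
Moreover, $1/\Gamma>\max\{\rho+r,\ 1/(1+\ln\theta)\}$.

(ii) Let $b_0=\min\{qa,\ \rho q^{-k^*}\}$, with $b_0=\rho$ if $r=0$. If $b\ge b_0$, then $c^*=1/\Gamma$. No randomized algorithm does better even on linear utilities with $\hat E_t\equiv r$.
\end{theorem}

The proof is in Appendix~\ref{app:exact}. Part (i) constructs a solution of~\eqref{eq:key} with $D(\theta)+\tau/a=\Gamma$. Part (ii) interleaves two rising staircases of marginal values, obtained from the maximizers of $H_n$ and $H_{n+1}$. Their steps grow geometrically in length, so that the offline solution can keep moving its whole supply to the latest rounds.

The formula contains both earlier guarantees as limits. As $\theta\to\infty$ it tends to $\rho+r$. For $r=0$ and $\rho\to0$ it tends to $1/(1+\ln\theta)$. For $r>0$ and $\rho\le aq^{k^*+1}$, it equals $1/H_{k^*}$ and does not depend on the initial budget at all.

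\subsection{Extension to Every Budget Cap}

A cap also limits how long the offline solution can wait. Define the increasing map
\begin{equation}\label{eq:phi}
\varphi_b(t)=t-\min\{\rho+rt,\ b/q\}.
\end{equation}
With time measured in units of $T$, $\varphi_b(t)$ is the earliest start of a full-rate discharge that can last until $t$. Let $\kappa$ be the smallest integer with $\varphi_b^{\kappa+1}(1)\le0$, where the exponent denotes iteration. Then $1\le\kappa<\infty$, and $\kappa$ is nonincreasing in $b$.

\begin{theorem}\label{thm:cap}
For every $\rho$, $r$ and $b\ge\rho$ there is an $\epsilon>0$ such that, for all $\theta>1$ and under Assumptions~\ref{as:rate} and~\ref{as:util},
\[
a+\epsilon\,\theta^{-1/\kappa}\ \le\ c^*\ \le\ \frac{a}{1-\theta^{-1/\kappa}} .
\]
The ratio on the left is achieved by \alg.
\end{theorem}

The proof is in Appendix~\ref{app:cap}. For $\rho=0.1$ and $r=0.2$, we have $\kappa=7$ when $b=0.1$, and $\kappa=4$ when $b\ge0.24$. For large $\theta$, the smaller cap therefore has the strictly larger optimal ratio. In particular, Theorem~\ref{thm:exact}(ii) needs some condition on the cap.

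Letting $\theta\to\infty$ also shows that without Assumption~\ref{as:util}, the term $\Delta\rho$ of \texttt{OACP+} cannot be raised above $r$ for any cap.

\section{\roalg: Rate-Oblivious Online Allocation}

\subsection{Algorithm Design}

The target ratio $1/\Gamma$ depends on $r$. To remove this dependence, let
\begin{equation}\label{eq:beta}
\beta=\min_{\delta\ge0}\Bigl(e^{-\delta}+\frac\delta L\Bigr)\in(0,1],\qquad
D_0(0)=0,\qquad D_0(v)=\beta+\frac{\ln v}{L}\quad(v\ge1).
\end{equation}
For any function $D$ on levels, write
\[
\Delta_tD=\int_0^{z_t}\bigl[D(f_t'(s))-D(u_t(s))\bigr]\,ds .
\]
\roalg is Algorithm~\ref{alg:top} with Line~6 replaced by
\begin{equation}\label{eq:ro}
\hat x_t=\tfrac12\min\bigl\{1,\ (1-\beta)(\rho+\tilde E_t)+\Delta_tD_0\bigr\}.
\end{equation}
One term spends supply at the pace at which it arrives. The other responds to rising marginal values. Neither uses $r$.

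\subsection{Performance Analysis}

\begin{theorem}\label{thm:half}
Fix any $\rho$, $b\ge\rho$, $\theta$ and $T^*$. For every $r\in[0,1-\rho)$ and every input satisfying Assumptions~\ref{as:rate} and~\ref{as:util} with rate $r$, \roalg is feasible and satisfies
\[
F(y)\ge\tfrac12\,c^*(r)\,\OPT(y)-\frac{5\theta T^*}{\rho}.
\]
\end{theorem}

The comparison is with the true optimum $c^*(r)$, including for small caps where we have no formula for it. The proof, in Appendix~\ref{app:half}, derives from a family of hard inputs exactly the inequalities that the potential $D_0$ needs.

\begin{theorem}\label{thm:halflb}
For every $\gamma>1/2$ there are $\rho$, $r$ and $\theta$ for which the following holds with $b=\infty$ and any fixed $T^*$. No randomized algorithm achieves both ratio $\gamma c^*(r)$ on inputs of rate $r$ and ratio $\gamma c^*(0)$ on inputs of rate $0$.
\end{theorem}

The proof is in Appendix~\ref{app:halflb}. While supply is plentiful, the algorithm must spend it on requests of low value. The supply then stops, and the values begin to rise.

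\section{Numerical Study}

Table~\ref{tab:num} evaluates the guarantees for $\rho=0.1$, $r=0.2$ and $b=0.25$. Here $b\ge qa=0.24$, so the last column is optimal. The entries are values of the formulas, not simulation results. Among these rows, the relative gain is largest where the two earlier guarantees are close to each other.

\begin{table}[h]
\centering\small
\begin{tabular}{c|c|c|c|c}
\toprule
$\theta$ & \texttt{OACP+} & $\rho+r$ & $1/(1+\ln\theta)$ & $c^*=1/\Gamma$\\
\midrule
$2$ & 0.200 & 0.300 & 0.591 & \textbf{0.700}\\
$10$ & 0.200 & 0.300 & 0.303 & \textbf{0.482}\\
$100$ & 0.200 & 0.300 & 0.178 & \textbf{0.380}\\
\bottomrule
\end{tabular}
\caption{Earlier guarantees and the optimal ratio.}\label{tab:num}
\end{table}

\section{Related Works}

For a fixed budget and unrestricted values, the ratio $\rho$ is achievable and optimal~\cite{BG,BLM}. The closest work to ours is~\cite{YLIR}, from which we take the model, the frame promise and the idea of deferring replenishment by one frame. Bernasconi et al.~\cite{BCCF} and Chiefari et al.~\cite{CSM} allow actions that replenish an uncapped budget, and their ratio corresponds to $\rho+r$. Kang et al.~\cite{KLU} carry guarantees for fixed inventories over to exogenous replenishment.

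Bounded values originate in one-way trading~\cite{EFKT}. The pursuit rule and the class of concave utilities are from~\cite{Lin19,Lin22}. Wang et al.~\cite{WSSAT} treat known horizons and rate limits, without replenishment and with a positive price in every round. For $r=0$ and $1/\rho=n+1$, our $\Gamma=n+1-n\theta^{-1/n}$ coincides with the ratio of Ball and Queyranne~\cite{BQ} for $n+1$ geometrically spaced fares. Arbitrary supply into bounded storage is studied in~\cite{YHYC}, and in~\cite{YWH} in the form of buffer management. Those ratios are logarithmic in $\theta$ and use no promise on supply.

Several of our tools are standard. Replacing the least valuable unit is the free-disposal rule of~\cite{FKMMP}, and virtual sub-buffers appear in~\cite{YWH}. Lower bounds from the prefixes of a rising sequence appear in~\cite{EFKT,BQ,BG}, and logarithmic potentials underlie the algorithms in~\cite{EFKT,YWH}. What we add is the discounted inequality~\eqref{eq:key} with its matching inputs, the dependence on the cap, and the price of an unknown rate.

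\section{Conclusion}

For one resource with bounded marginal utilities, we found the exact value of a guaranteed replenishment rate when $b\ge b_0$. For every cap, we found the order of the gain over $\rho+r$ and showed that not knowing the rate costs at most a factor of two, a constant that cannot be improved in general. We have not determined the exact ratio for $b<b_0$, and our algorithms do not cover utilities that couple several resources.

\begin{thebibliography}{99}\small
\bibitem{BQ} M. O. Ball and M. Queyranne. Toward robust revenue management: Competitive analysis of online booking. \emph{Operations Research} 57(4), 2009.
\bibitem{BG} S. R. Balseiro and Y. Gur. Learning in repeated auctions with budgets: Regret minimization and equilibrium. \emph{Management Science} 65(9), 2019.
\bibitem{BLM} S. R. Balseiro, H. Lu, and V. Mirrokni. The best of many worlds: Dual mirror descent for online allocation problems. \emph{Operations Research} 71(1), 2023.
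\bibitem{BCCF} M. Bernasconi, M. Castiglioni, A. Celli, and F. Fusco. Bandits with replenishable knapsacks: The best of both worlds. \emph{ICLR}, 2024. arXiv:2306.08470.
\bibitem{CSM} E. F. Chiefari, F. E. Stradi, and A. Marchesi. Online resource allocation with replenishable budgets. arXiv:2609.35384, 2026.
\bibitem{EFKT} R. El-Yaniv, A. Fiat, R. M. Karp, and G. Turpin. Optimal search and one-way trading online algorithms. \emph{Algorithmica} 30(1), 2001.
\bibitem{FKMMP} J. Feldman, N. Korula, V. Mirrokni, S. Muthukrishnan, and M. P\'al. Online ad assignment with free disposal. \emph{WINE}, 2009.
\bibitem{KLU} S. Kang, Z. Liu, and R. Udwani. A black-box approach for exogenous replenishment in online resource allocation. arXiv:2507.14812, 2025.
\bibitem{Lin22} Q. Lin, Y. Mo, J. Su, and M. Chen. Competitive online optimization with multiple inventories: A divide-and-conquer approach. \emph{POMACS}, 2022. arXiv:2202.02975.
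\bibitem{Lin19} Q. Lin, H. Yi, J. Pang, M. Chen, A. Wierman, M. Honig, and Y. Xiao. Competitive online optimization under inventory constraints. \emph{POMACS}, 2019. arXiv:1901.09161.
\bibitem{WSSAT} Y. Wang, H. Nourmohammadi Sigaroudi, B. Sun, O. Ardakanian, and X. Tan. Knowing when to stop matters: A unified framework for online conversion under horizon uncertainty. arXiv:2502.03817, 2025.
\bibitem{YLIR} J. Yang, P. Li, M. J. Islam, and S. Ren. Online allocation with replenishable budgets: Worst case and beyond. \emph{POMACS} 8(1), 2024. arXiv:2401.04340.
\bibitem{YHYC} L. Yang, M. H. Hajiesmaili, H. Yi, and M. Chen. Hour-ahead offering strategies in electricity market for power producers with storage and intermittent supply. \emph{SIGMETRICS}, 2017.
\bibitem{YWH} L. Yang, W. S. Wong, and M. H. Hajiesmaili. An optimal randomized online algorithm for QoS buffer management. \emph{POMACS} 1(2), 2017.
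\end{thebibliography}

\appendix
\section*{Appendix}

\section{Common Lemmas}

Unrolling~\eqref{eq:dyn} shows that $x\in[0,1]^T$ is feasible if and only if, for all $1\le i\le j\le T$,
\begin{equation}\label{eq:win}
x([1,j])\le B_1+\hat E([1,j]),\qquad x([i,j])\le B_{\max}+\hat E([i+1,j]).
\end{equation}
We call each of these constraints a \emph{window}, and write it as $x(I)\le S$. Always $S\ge B_1$. A sequence in $[0,1]^T$ is \emph{$\sigma$-feasible} if $x(I)\le S+\sigma$ for every window. Multiplying such a sequence by $B_1/(B_1+\sigma)$ makes it feasible. By concavity, this loses at most $\theta T\sigma/B_1=\theta\sigma/\rho$ in utility.

Let $\tilde y$ be the input $y$ with $\hat E$ replaced by $\tilde E$. Then $\tilde E_t\ge r$ in every round.

\begin{lemma}[Smoothing]\label{lem:smooth}
Suppose that $\hat x$ is $1$-feasible for $\tilde y$ and $\sum_t f_t(\hat x_t)\ge c\,\OPT(\tilde y)$, where $c\in[0,1]$. Then $\lambda\hat x$ is feasible for $y$ and earns at least $c\,\OPT(y)-5\theta T^*/\rho$.
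\end{lemma}

\begin{proof}
Smoothing moves each unit of replenishment forward by fewer than $2T^*$ rounds, drops what passes round $T$, and adds $T^*$ units in the first frame. Hence
\[
\hat E([i,j-2T^*])\le\tilde E([i,j]),\quad
\tilde E([i+2T^*,j])\le\hat E([i,j]),\quad
\tilde E([1,j])\le\hat E([1,j])+T^*.
\]
Removing the first or last $2T^*$ rounds of $I$ changes $x(I)$ by at most $2T^*$. So a sequence that is $\sigma$-feasible for either input is $(\sigma+2T^*)$-feasible for the other. This gives $\OPT(\tilde y)\ge\OPT(y)-2\theta T^*/\rho$. It also shows that $\lambda\hat x$ is feasible for $y$, at a further loss of at most $\theta(1+2T^*)/\rho$.
\end{proof}

In the analysis of our algorithms, windows refer to $\tilde y$ from now on. A \emph{potential} is a nondecreasing function $D:\mathcal V\to[0,\infty)$ with $D(0)=0$.

\begin{lemma}[Tokens]\label{lem:tok}
(a) If $c\in[0,1]$ and $cm_t\le\hat x_t\le1$ for all $t$, then $\sum_t f_t(\hat x_t)\ge c\,\OPT(\tilde y)$.

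(b) For every potential $D$ and every window, $\sum_{t\in I}\Delta_tD\le D(\theta)S$.

(c) Suppose that a potential $D$ and numbers $c,\tau\ge0$ satisfy $c(1-qu/v)\le D(v)-qD(u)+\tau$ for all $u\in\mathcal V$ and $\max\{u,1\}\le v\le\theta$. Then $cm_t\le\Delta_tD+\tau$ in every round.
\end{lemma}

\begin{proof}
(a) Let $g_t=\int_0^{z_t}(f_t'-u_t)$. This is the integral of the nonincreasing function $f_t'$ against weights $1-u_t/f_t'\in[0,1]$ of total mass $m_t$. Hence $g_t\le f_t(m_t)$, and $f_t(\hat x_t)\ge cf_t(m_t)\ge cg_t$. It remains to show that $\OPT(\tilde y)\le\sum_t g_t$.

Fix $p\in(0,\theta)$. Let $d_t$ be the length of $\{s\in(0,1):f_t'(s)>p\}$. Let $N_t$ be the token mass at levels at most $p$ just before Line~5. The mass raised past $p$ in round $t$ is $P_t(p)=\min\{N_t,d_t\}$, so $g_t=\int_0^\theta P_t(p)\,dp$. Since the highest levels are discarded first,
\[
N_1=\min\{B_{\max},B_1+\tilde E_1\},\qquad N_{t+1}=\min\{B_{\max},N_t-P_t(p)+\tilde E_{t+1}\}.
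\]
Thus $P_t(p)$ is the greedy allocation for the demands $d_t$.

Greedy serves the largest total amount. To see this, take any feasible allocation bounded by the $d_t$. Let $C_t$ be its cumulative amount and let $M_t=C_{t-1}+A_t$. Then
\[
C_t\le\min\{C_{t-1}+d_t,\ M_t\},\qquad M_{t+1}=\min\{C_t+B_{\max},\ M_t+\tilde E_{t+1}\}.
\]
Both right-hand sides are monotone, and greedy attains equality. By induction it maximizes every $C_t$ and $M_t$.

If $x$ is feasible, so is $(\min\{x_t,d_t\})_t$, and its total is at most $\sum_tP_t(p)$. Integrating over $p$ gives $\sum_t f_t(x_t)\le\sum_t g_t$.

(b) The tokens present at Line~5 in at least one round of $I$ have total mass at most $S$. The potential of each increases by at most $D(\theta)$ in total.

(c) Assume $z_t>0$, as otherwise $m_t=\Delta_tD=0$. The mass at level $0$ is at least $\min\{\tilde E_t,B_{\max}\}\ge r$. So $u_t=0$ on $(0,rz_t)$. Choose $s$ uniformly in $(0,z_t)$ and, independently, $s'$ uniformly in $(rz_t,z_t)$. Put $V=f_t'(s)$ and $U=u_t(s')$. Comparing both with their values at $\max\{s,s'\}$ shows that $U\le V$. Also $V\ge1$.

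The functions $u_t$ and $1/f_t'$ are nondecreasing on $(0,z_t)$. Chebyshev's integral inequality therefore gives $m_t\le z_t\,\mathbb E[1-qU/V]$. Moreover, $\Delta_tD=z_t\,\mathbb E[D(V)-qD(U)]$. Taking expectations in the hypothesis yields $cm_t\le\Delta_tD+\tau z_t\le\Delta_tD+\tau$.
\end{proof}

\begin{lemma}[Staircases]\label{lem:stair}
Let $b'\in[\rho,b]$, $\varphi=\varphi_{b'}$ and $h\in(0,1]$. Let $v:(0,h]\to[1,\theta]$ be a nondecreasing, left-continuous step function, extended by $v=0$ on $(-\infty,0]$. Then
\[
c^*\int_0^h\Bigl(1-q\,\frac{v(\varphi(t))}{v(t)}\Bigr)dt\ \le\ \rho+rh .
\]
This holds even for inputs with linear utilities and $\hat E\equiv r$.
\end{lemma}

\begin{proof}
Let $t'=(b'-\rho)/r$, with $t'=\infty$ if $r=0$. If $q(\rho+rt)\le b'$, then $\varphi(t)=qt-\rho\le t'$ and $\rho+r\varphi(t)=q(\rho+rt)$. Otherwise $\varphi(t)=t-b'/q>t'$. In both cases,
\begin{equation}\label{eq:level}
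\min\{\rho+r\varphi(t),\ b'\}=q\,(t-\varphi(t)).
\end{equation}

Consider this continuous-time allocation up to time $t$. Spend nothing until the stock reaches $b'$, and then spend at rate $r$. From time $\varphi(t)^+$ onward, spend at rate $1$ instead. The stock stays in $[0,b']$. This follows from~\eqref{eq:level} if $\varphi(t)\ge0$, and from $qt<\rho$ otherwise. Its value is
\[
Q(t)=\int_{\varphi(t)}^t v+r\int_{t'}^{\max\{t',\varphi(t)\}}v ,
\]
where the second term is zero if $t'=\infty$. In both cases above, $Q'(t)=v(t)-q\,v(\varphi(t))$ except at finitely many points. Also $Q(0)=0$.

Let $v$ equal $v_i$ on $(t_{i-1},t_i]$, where $0=t_0<\dots<t_N=h$. The input $y^i$ has $\hat E\equiv r$, utilities $f_s(x)=v(s/T)x$ for $s\le t_iT$, and zero utilities afterwards. Averaging the continuous allocation over each round gives a $1$-feasible sequence. Hence $\OPT(y^i)\ge TQ(t_i)-O(1)$.

Take an algorithm with ratio $c\ge0$. Let $TX_j$ be its expected allocation in the rounds $t_{j-1}T<s\le t_jT$. This amount is the same on all $y^i$ with $i\ge j$. Therefore
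\[
\sum_{j\le i}v_jX_j\ge cQ(t_i)-o(1)\quad\text{for each } i,\qquad \sum_{j\le N}X_j\le\rho+rh .
\]
Multiply the $i$-th inequality by $1/v_i-1/v_{i+1}\ge0$, where $1/v_{N+1}=0$, and sum. This gives
\[
\sum_j X_j\ge c\sum_i\frac{Q(t_i)-Q(t_{i-1})}{v_i}-o(1)=c\int_0^h\frac{Q'(t)}{v(t)}\,dt-o(1).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

\begin{lemma}\label{lem:H}
For $n\ge1$, the maximizer of $H_n$ is $\delta_j=(\ln(q^j/\nu_n))^+$. Its entries sum to $L$, the number $\nu_n$ is nondecreasing in $n$, and~\eqref{eq:closed} holds. The slopes $\tau_n=(H_{n+1}-H_n)/(G_{n+1}-G_n)$, for $n\ge0$, lie in $[0,1]$ and are nonincreasing.
\end{lemma}

\begin{proof}
The objective is increasing and strictly concave. Its optimality conditions give the stated form, with $\nu_n$ determined by $\sum_{j\le n}(\ln(q^j/\nu_n))^+=L$. Adding a term cannot decrease the solution $\nu_n$.

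Put $k=\min\{n,k^*\}$ and $\nu=q^{(k+1)/2}\theta^{-1/k}$. By the definition of $k^*$, we have $q^k\ge\nu$, and also $q^{k+1}<\nu$ if $k<n$. Since $\sum_{j\le k}\ln(q^j/\nu)=L$, it follows that $\nu_n=\nu$ and $H_n=G_k-k\nu$.

Appending a zero coordinate gives $H_{n+1}\ge H_n$. Deleting the last coordinate gives $H_n\ge H_{n+1}-q^{n+1}$. Hence $\tau_n\in[0,1]$.

For $n\ge1$, the inequality $\tau_n\le\tau_{n-1}$ is equivalent to $H_{n+1}+qH_{n-1}\le(1+q)H_n$. Let $(\delta_1,\dots,\delta_{n+1})$ attain $H_{n+1}$, and let $(\delta'_2,\dots,\delta'_n)$ attain $H_{n-1}$. Put $\mu=\delta_1/(\delta_1+\delta_{n+1})$, and consider
\[
\Bigl(\delta_1,\ \bigl(\mu\delta_j+(1-\mu)\delta'_j\bigr)_{j=2}^n\Bigr),\qquad
\Bigl(\bigl((1-\mu)\delta_j+\mu\delta'_j\bigr)_{j=2}^n,\ \delta_{n+1}\Bigr).
\]
Each vector has $n$ entries with sum at most $L$, so each is feasible for $H_n$. By concavity of $1-e^{-x}$, the objective of the first plus $q$ times the objective of the second is at least $H_{n+1}+qH_{n-1}$.
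\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(i)]
Take $n$ and $w$ from~\eqref{eq:Gamma}, and put $\tau=\tau_n$. Define $D(0)=0$ and
\[
D(v)=\sup_{j\ge0}\bigl\{H_j(\ln v)-\tau G_j\bigr\}\qquad(1\le v\le\theta).
\]
The supremum is finite because $H_j(\ell)\le1+\ell$. The term $j=0$ gives $D(v)\ge1-\tau\ge0$. So $D$ is a potential, and~\eqref{eq:key} holds for $u=0$.

Now let $1\le u\le v$. Prepending the coordinate $\ln(v/u)$ to a maximizer of $H_j(\ln u)$ shows that
\[
H_{j+1}(\ln v)\ge1-q\,u/v+qH_j(\ln u).
\]
Subtract $\tau G_{j+1}=\tau+q\tau G_j$ and take the supremum over $j$. This proves~\eqref{eq:key}.

The slopes are nonincreasing, so the supremum defining $D(\theta)$ is attained at $j=n$. Hence
\[
D(\theta)+\tau/a=H_n+\tau\,(1/a-G_n)=\Gamma .
\]
Every window has $S\ge\rho T+r(|I|-1)\ge a|I|-r$. By Lemma~\ref{lem:tok}(b) and (c),
\[
m(I)\le D(\theta)S+\tau|I|\le\Gamma S+\tau r/a\le\Gamma S+1 .
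\]
As $\Gamma\ge1$, the sequence $m/\Gamma$ is $1$-feasible. Lemmas~\ref{lem:tok}(a) and~\ref{lem:smooth} give the utility bound.

Finally, $H_j<1+L$ for all $j$, and $H_j<G_j$ for $j\ge1$. Since $1/a>G_0$, it follows that $\Gamma<\min\{1+L,\ 1/a\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(ii)]
Suppose first that $b\ge qa$. Then $\varphi(t):=\varphi_b(t)=qt-\rho$ on $[0,1]$. Let $p_j=\varphi^j(1)=1-aG_{j-1}$, where $G_{-1}=0$. Then $p_j-p_{j+1}=aq^j$, and $p_{n+1}=awq^{n+1}$. Define
\[
J_j=(p_j-awq^j,\ p_j]\quad(0\le j\le n+1),\qquad
J'_j=(p_{j+1},\ p_j-awq^j]\quad(0\le j\le n).
\]
From right to left, the intervals $J_0,J'_0,J_1,\dots,J'_n,J_{n+1}$ partition $(0,1]$. The map $\varphi$ sends each $J_j$ onto $J_{j+1}$ and each $J'_j$ onto $J'_{j+1}$. The exceptions are the last intervals $J_{n+1}$ and $J'_n$, which it sends into $(-\infty,0]$.

Let $\delta$ attain $H_{n+1}$, and let $\delta'$ attain $H_n$. Set
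\[
v=\theta\exp\Bigl(-\sum_{i\le j}\delta_i\Bigr)\ \text{ on } J_j,\qquad
v=\theta\exp\Bigl(-\sum_{i\le j}\delta'_i\Bigr)\ \text{ on } J'_j .
\]
By Lemma~\ref{lem:H}, $\delta_{i+1}\le\delta_i\le\delta'_i$ for $1\le i\le n$. So for $0\le j\le n$,
\[
\sum_{i\le j}\delta_i\ \le\ \sum_{i\le j}\delta'_i\ \le\ L-\sum_{i=j+1}^n\delta'_i\ \le\ L-\sum_{i=j+1}^n\delta_{i+1}\ =\ \sum_{i\le j+1}\delta_i .
\]
Thus $v$ is nondecreasing, with values in $[1,\theta]$.

The intervals $J_j$ contribute to the integral in Lemma~\ref{lem:stair} the amount
\[
aw\Bigl(\sum_{j=0}^{n+1}q^j-\sum_{j=1}^{n+1}q^je^{-\delta_j}\Bigr)=awH_{n+1}.
\]
Likewise, the intervals $J'_j$ contribute $a(1-w)H_n$. The lemma with $h=1$ gives $c^*a\Gamma\le a$.

It remains to treat $r>0$ and $\rho q^{-k^*}\le b<qa$. Put $a_0=\rho q^{-k^*-1}$ and $h=a_0G_{k^*}$. Then $\rho+rh=a_0\le b/q<a$. So $h<1$, and $\varphi_b(t)=qt-\rho$ on $[0,h]$. Repeat the construction on $(0,h]$, with $p_j=h-a_0G_{j-1}$ and with $(a_0,k^*,0)$ in place of $(a,n,w)$. It gives $c^*\le1/H_{k^*}$. By~\eqref{eq:closed}, $H_j\le H_{k^*}$ for all $j$. Hence $\Gamma\le H_{k^*}$ and $c^*\le1/\Gamma$.
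\end{proof}

\section{Proof of Theorem~\ref{thm:cap}}\label{app:cap}

\begin{proof}
Put $\eta=\theta^{-1/\kappa}$ and $\varphi=\varphi_b$.

\emph{Upper bound on $c^*$.} For $0\le j\le\kappa$, let $v=\theta^{1-j/\kappa}$ on $(\varphi^{j+1}(1),\varphi^j(1)]\cap(0,1]$. Then $v(\varphi(t))\le\eta\,v(t)$. Lemma~\ref{lem:stair} gives $c^*(1-\eta)\le a$.

\emph{Lower bound on $c^*$.} Let $0<\epsilon<1-a$ and $T\ge1/\epsilon$, and run \alg with $c=a+\epsilon\eta$. By Lemmas~\ref{lem:smooth} and~\ref{lem:tok}(a), it suffices to prove that $cm$ is $1$-feasible for small $\epsilon$. Below, constants in $O(\cdot)$ depend only on $\rho$, $r$ and $b$.

Suppose that some window has $c\,m(I)>S+1$. Renumber its rounds $1,\dots,|I|$, and write $S=S_0+\tilde E([2,|I|])$. Then $S_0\ge\rho T$, and the token mass in round $1$ is at most $S_0$. The inequality $S+r-a\,m(I)<\epsilon\eta T$ can be rewritten as
\begin{equation}\label{eq:slack}
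(S_0-\rho T)+\rho\,(T-|I|)+\sum_{t=2}^{|I|}(\tilde E_t-r)+a\sum_{t=1}^{|I|}(1-m_t)<\epsilon\eta T .
\end{equation}
All four terms are nonnegative.

Divide the levels into \emph{bands}. Band $-1$ is $\{0\}$. For $0\le j<\kappa$, band $j$ is $[\theta^{j/\kappa},\theta^{(j+1)/\kappa})$, with $\theta$ included in the last band. Let $Y_t$ be the mass raised within its own band in round $t$. Since $1-m_t=1-z_t+\int_0^{z_t}u_t/f_t'\ge\eta Y_t$, inequality~\eqref{eq:slack} gives $\sum_tY_t\le\epsilon T/a$.

Let $R_j(t)$ be the mass raised to band $j$ or higher in round $t$. It occupies the positions $(0,R_j(t))$. We have $R_0(t)=z_t$ and $R_\kappa(t)=0$.

Put $t_j=\varphi^{-j}(0)$ and $T_j=\lceil t_jT\rceil+1$. By the definition of $\kappa$, $t_\kappa<1$. By~\eqref{eq:slack}, $|I|-T_\kappa\ge(1-t_\kappa)T/2$ for small $\epsilon$. We claim that
\begin{equation}\label{eq:claim}
\sum_{T_j<t\le|I|}\bigl(1-R_j(t)\bigr)=O(\epsilon T)\qquad(0\le j\le\kappa).
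\end{equation}
For $j=\kappa$ this says $|I|-T_\kappa=O(\epsilon T)$, which is a contradiction for small $\epsilon$.

For $j=0$, the claim follows from~\eqref{eq:slack} and $z_t\ge m_t$. Assume it for some $j<\kappa$. Let $N(t)\ge r$ be the mass below band $j$ just before Line~5. Of this, $P(t)=\min\{N(t),R_j(t)\}$ is raised to band $j$ or higher, and $Z(t)=N(t)-P(t)$ remains. Since $N(t)\le Z(t-1)+\tilde E_t$,
\[
Z(t)\le\bigl(Z(t-1)-q\bigr)^++(\tilde E_t-r)+\bigl(1-R_j(t)\bigr).
\]
The value $Z(T_j)$ is at most the total token mass. By~\eqref{eq:slack} and~\eqref{eq:level},
\[
Z(T_j)\le\min\{\rho+rt_j,\ b\}\,T+O(\epsilon T)=q\,(t_{j+1}-t_j)\,T+O(\epsilon T).
\]
Iterating the recursion and using the induction hypothesis gives $Z(T_{j+1})=O(\epsilon T)$.

In the rest of the proof, sums run over $T_{j+1}<t\le|I|$. We have $\sum P(t)\le Z(T_{j+1})+\sum\tilde E_t$, so $\sum(P(t)-r)\le O(\epsilon T)$. Also $P(t)\ge r-(1-R_j(t))$. Together these give $\sum(P(t)-r)^+=O(\epsilon T)$.

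A token at a position between $\max\{R_{j+1}(t),P(t)\}$ and $R_j(t)$ starts and ends in band $j$. Hence $Y_t\ge R_j(t)-\max\{R_{j+1}(t),P(t)\}$, and
\[
q\bigl(1-R_{j+1}(t)\bigr)\le1-\max\{R_{j+1}(t),r\}\le Y_t+\bigl(1-R_j(t)\bigr)+\bigl(P(t)-r\bigr)^+ .
\]
Summing proves~\eqref{eq:claim} for $j+1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:half}}\label{app:half}

\begin{lemma}\label{lem:two}
For every cap and every $\delta\ge0$,
\begin{equation}\label{eq:two}
c^*\le a+\beta(1-a),\qquad c^*(1-qe^{-\delta})\le a-\beta\rho+\delta/L .
\end{equation}
\end{lemma}

\begin{proof}
For $\delta>0$, put
\[
\zeta=e^{-\delta},\qquad k=\lfloor L/\delta\rfloor,\qquad W=\rho/q<1,\qquad h=\min\{1,(k+1)W\}.
\]
The map $\varphi_\rho$ is nonpositive on $[0,W]$ and equals $t-W$ afterwards. Apply Lemma~\ref{lem:stair} with $b'=\rho$, and with $v=e^{j\delta}$ on $(jW,(j+1)W]\cap(0,h]$. The integral equals $h-q\zeta(h-W)$. Therefore
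\[
c^*\le\bar c:=\frac{a'}{1-\zeta(1-a')},\qquad\text{where } a'=r+\frac\rho h=\max\Bigl\{a,\ r+\frac q{k+1}\Bigr\}.
\]
Note that $1/(k+1)<\delta/L$.

\emph{First inequality.} It is trivial if $\beta=1$. Otherwise $L>1$, and $\delta=\ln L$ attains the minimum in~\eqref{eq:beta}. As $q\ge1-a$, we have $1-a'\ge(1-a)(1-\delta/L)$. Hence
\[
1-\bar c\ge(1-\zeta)(1-a')\ge(1-a)(1-\zeta-\delta/L)=(1-a)(1-\beta).
\]

\emph{Second inequality.} For $\delta=0$ it follows from $c^*\le1$ and $\beta\le1$. Let $\delta>0$. If $a'>a$, then $1-a'\le q$ gives
\[
\bar c\,(1-q\zeta)\le a'\le r+\delta/L\le a-\beta\rho+\delta/L .
\]
If $a'=a$, then $\bar c\,(1-q\zeta)=a-\rho\,\bar c\,\zeta$. In this case
\[
1/\bar c=1+(1-\zeta)(1/a-1)\le e^{\delta(1/a-1)} .
\]
So $\bar c\,\zeta\ge e^{-\delta/a}\ge e^{-\delta/\rho}\ge\beta-\delta/(\rho L)$, where the last step uses~\eqref{eq:beta}. The inequality follows.
\end{proof}

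\begin{proof}[Proof of Theorem~\ref{thm:half}]
We check the hypothesis of Lemma~\ref{lem:tok}(c) for $D_0$, with $c=c^*$ and $\tau=(1-\beta)a$. For $u=0$ it follows from the first inequality in~\eqref{eq:two}. For $u\ge1$, put $\delta=\ln(v/u)$. Then
\[
D_0(v)-qD_0(u)+\tau\ge r\beta+\delta/L+(1-\beta)a=a-\beta\rho+\delta/L ,
\]
and the second inequality applies. Hence $c^*m_t\le\Delta_tD_0+(1-\beta)(\rho+\tilde E_t)$. Also $c^*m_t\le1$. So the rule~\eqref{eq:ro} satisfies $\hat x_t\ge c^*m_t/2$.

Now consider a window. Its first round contributes at most $1/2$ to $\hat x(I)$. Over its other rounds, $\sum(\rho+\tilde E_t)\le S$. By Lemma~\ref{lem:tok}(b), $\sum\Delta_tD_0\le(1+\beta)S$. Therefore $\hat x(I)\le S+1/2$. Lemmas~\ref{lem:tok}(a) and~\ref{lem:smooth} complete the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:halflb}}\label{app:halflb}

\begin{proof}
Take $r\in(0,1)$, $L>1$ and an integer $k\ge1$. Choose $\rho$ so small that $W=\rho/q$ satisfies $(k+2)W\le1$. Theorem~\ref{thm:exact}(i) gives $c^*(r)\ge r$ and $c^*(0)\ge1/(1+L)$. Suppose that one algorithm achieves both ratios in the statement.

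All our inputs begin with $f_t(x)=x$ and $\hat E_t=r$ for $t\le WT$. Let $TX$ be the expected allocation in this phase. Its total supply is $(\rho+rW)T-O(1)=WT-O(1)$.

In the first continuation, replenishment stays at $r$ and all utilities are zero. Then $\OPT=WT-O(1)$. The guarantee for rate $r$ forces $X\ge\gamma rW-o(1)$.

In the other continuations, replenishment stops. Let $v_j=L(\theta/L)^{j/k}\in[1,\theta]$ for $0\le j\le k$. Continuation $i$ has blocks of $WT+O(1)$ rounds with slopes $v_0,\dots,v_i$, followed by zero utilities. Here $\OPT\ge v_iWT-O(1)$. Let $TX_j$ be the expected allocation in block $j$. Then
\[
X+\sum_{j\le i}v_jX_j\ge\frac{\gamma\,v_iW}{1+L}-o(1)\quad(0\le i\le k),\qquad X+\sum_{j\le k}X_j\le W .
\]
Sum the first family with weights $1/v_i-1/v_{i+1}$, where $1/v_{k+1}=0$. This gives
\[
\frac XL+\sum_jX_j\ge\frac{\gamma W}{1+L}\Bigl(1+k\bigl(1-(L/\theta)^{1/k}\bigr)\Bigr)-o(1).
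\]
The left side is at most $W/L+W-X\le W(1/L+1-\gamma r)+o(1)$. Letting $T\to\infty$, we obtain
\[
1+\frac1L\ \ge\ \gamma\Bigl(r+\frac{1+k\bigl(1-(L/\theta)^{1/k}\bigr)}{1+L}\Bigr).
\]
As $k\to\infty$, the fraction tends to $1-(\ln L)/(1+L)$. Since $\gamma>1/2$, the inequality fails when $r$ is close to $1$, $L$ is large, and $k$ is large in terms of $L$.
\end{proof}

\section{Non-Concave and Separable Utilities}\label{app:ext}

Suppose that each $f_t\ge0$ is upper semicontinuous and that its concave envelope $\bar f_t$ satisfies Assumption~\ref{as:util}. This covers indivisible requests with value density in $[1,\theta]$. Let $\omega=\sqrt{(1+\theta^2)T}$ and take $T$ large. Run either algorithm on the envelopes, with $\lambda=(B_1-2\omega)/(B_1+1+2T^*)$. Every window of $y$ then has slack at least $2\omega$, and the scaling loses $O(\sqrt T)$.

The point $(x_t,\bar f_t(x_t))$ is a convex combination of two points on the graph of $f_t$. Play the one that minimizes the Euclidean norm of the accumulated error in allocation and utility. Averaging over the two choices shows that the squared norm grows by at most $1+\theta^2$ per round. So the error never exceeds $\omega$. The result is feasible, and all our ratios are kept with additive loss $O(\sqrt T)$.

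Finally, suppose that there are several resources and that utilities are sums of one term per resource. The problem then splits into independent copies, and the optimal ratio is the minimum of the single-resource optimal ratios. For the matching bound, give zero utility to every resource except the worst one.

\end{document}
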